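# Minimax group selection in partially linear additive models with more nonparametric components than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of grouped linear covariates in a partially linear additive model with $p\ge n$ groups of size $d$ and $J$ nonparametric components of smoothness $s$. All $J$ components may be nonzero, and $J$ may be much larger than the sample size $n$. We assume a sparse Riesz condition, a sub-Gaussian additive part, locally dependent nonparametric covariates and an explicit bound on the number of important groups. The smallest squared group norm that permits exact selection is then shown to be of order
$$\chi/n+J(\chi/n^2)^{2s/(2s+1)},\qquad \chi=\sqrt{d\log p}+\log p .$$
A polynomial-time procedure attains this order without knowing the design distribution, and no procedure does better. In particular, for $s>1/2$, vanishing signals can be selected if and only if $J=o\{(n^2/\log p)^{2s/(2s+1)}\}$, provided that the group size and the number of important groups are bounded and $\log p$ grows moderately. Apart from the logarithm, this is the square of the range covered by spline projection.

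*Key words and phrases.* Dense additive model, group selection, high-dimensional data, minimax lower bound, selection consistency, semiparametric regression.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(Y,X,T)$, where $X=(X_1',\dots,X_p')'$ consists of $p$ groups of $d$ covariates and $T=(T_1,\dots,T_J)\in[0,1]^J$. The partially linear additive model with grouped variables (GPLAM) is
$$Y=\sum_{k=1}^pX_k'\beta_k+g(T)+\varepsilon,\qquad g(T)=\sum_{j=1}^Jg_j(T_j),\tag{1.1}$$
where the $g_j$ are unknown functions of smoothness $s$. The aim is to recover $A_1=\{k:\beta_k\ne0\}$ when $|A_1|\le q$ and each nonzero $\beta_k$ has norm at least $b$.

Wei (2012) proved that the adaptive group Lasso does this consistently for $p\gg n$, after projecting out $m$ spline functions for each $g_j$. The projection needs $Jm\le n$, and the error bound for the initial estimator contains $Jm^{-2s}$. Together these confine the result to $J=o(n^{2s/(2s+1)})$. The theorem also needs $b$ to exceed the initial error by a factor $d^2q^2$. The case where both $p\gg n$ and $J\gg n$ was left as an open problem.

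Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) obtained optimal or nearly optimal estimation rates for $\beta$ when $J$ is fixed. Lian, Liang and Ruppert (2015) and Li, Wang and Nettleton (2019) allow $J\gg n$, but, like Huang, Horowitz and Wei (2010), they assume that only a few $g_j$ are nonzero. The general bounds of Gu (2026) for one coefficient contain the squared stochastic error of the nuisance learner, which is of order $Jm/n$ for a spline fit. All of these results concern settings in which $g$ can be estimated. When every component is present, the rate $Jn^{-2s/(2s+1)}$ for estimating $g$ (Raskutti, Wainwright and Yu (2012)) ceases to vanish at the same value of $J$ at which Wei's result stops.

We show that selection remains possible far beyond this point, and we determine how far. Under the conditions of Section 3, the minimax signal strength is, up to constants,
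$$b_*^2=\frac{\chi}{n}+JL^{2/(2s+1)}\Big(\frac{\chi}{n^2}\Big)^{2s/(2s+1)},\qquad \chi=\sqrt{d\log p}+\log p,\tag{1.2}$$
where $L$ is the smoothness constant of the components. No factor $q$ appears. We assume neither sparsity of $g$ nor smoothness of $E(X\mid T)$.

Several ingredients have precedents.

- The quantity $\chi$ is the threshold for group selection in the Gaussian sequence model (Butucea et al. (2023)).
- The variance $1/n+D/n^2$ for a sieve of dimension $D>n$ comes from the higher order influence functions of Robins et al. (2008). For one coefficient and $J=1$, the exponent in the second term of (1.2) is theirs. Robins et al. (2009) obtain lower bounds by perturbing two nuisance functions jointly, as we do.
- The same variance arises for scalar functionals of dense regression models whose design covariance is known or block diagonal. See Dicker (2014), Verzelen and Gassiat (2018), Kong and Valiant (2018), Fan, Weng and Zhou (2019) and Chen, Liu and Mukherjee (2024).
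- We use masked sample covariances (Levina and Vershynin (2012)), colorings of dependency graphs (Janson (2004)) and forward–backward search (Zhang (2011), Qian et al. (2017)).

To our knowledge, the threshold (1.2) is new, as is consistent selection with more than $n$ nonzero components and an unknown design distribution.

Section 2 defines the procedure. Section 3 states the upper and lower bounds, Section 4 discusses their limits, and Section 5 contains the proofs.

## 2 Group selection in GPLAM with masked gradient steps

Let $\mathcal G$ be a dependency graph for $T$. This means that the subvectors of $T$ indexed by two disjoint sets with no edge between them are independent. Write $i\sim j$ if $i=j$ or $\{i,j\}$ is an edge. For fixed $J$ the complete graph may be used. For $J\ge n$ the graph will be estimated.

Let $l=\lceil s\rceil$. Divide $[0,1]$ into $m$ equal bins, and let $\mathcal S_m$ consist of the functions that are polynomials of degree less than $l$ on each bin. Let $B(t)\in\mathbb R^{lm}$ be its orthonormal basis of rescaled Legendre polynomials. To center all variables, we split the observations into disjoint pairs. From a pair $(Y,X,T)$, $(Y^\circ,X^\circ,T^\circ)$ we form
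$$\dot Y=\frac{Y-Y^\circ}{\sqrt2},\qquad \dot X=\frac{X-X^\circ}{\sqrt2},\qquad Z_j=\frac{B(T_j)-B(T_j^\circ)}{\sqrt2},\qquad Z=(Z_1',\dots,Z_J')'.$$
For $w=(u,\theta)\in\mathbb R^{pd}\times(\mathbb R^{lm})^J$, define the masked score $\Psi=(\Psi^u,\Psi^\theta)$ by
$$\Psi^u(w)=\dot X(\dot Y-\dot X'u-Z'\theta),\qquad \Psi^\theta_j(w)=Z_j\Big(\dot Y-\dot X'u-\sum_{i\sim j}Z_i'\theta_i\Big).$$
It has the same expectation as the least squares score. Leaving out the nonadjacent terms keeps the iteration below stable when $Jm\gg n$.

Given an integer $\ell$, set aside two sequences of $\ell$ batches, all disjoint. The $t$th batch of each sequence contains $n_t=\lfloor n/(16\pi_t^2)\rfloor$ pairs, where $\pi_t=\ell+1-t$. Let $\bar\Psi_t$ be the average of $\Psi$ over batch $t$. For $A\subset\{1,\dots,p\}$, let $u_A$ be $u$ with the groups outside $A$ set to zero.

*Step 1. Scores for a candidate set $S$.* Start from $w^{(0)}=0$ and, for $1\le t<\ell$, put
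$$u^{(t)}=u^{(t-1)}+\eta\,\bar\Psi_t^u(w^{(t-1)})_S,\qquad \theta^{(t)}=\theta^{(t-1)}+\eta\,\bar\Psi^\theta_t(w^{(t-1)}).$$
Take the last step in all groups:
$$G(S)=u^{(\ell-1)}+\eta\,\bar\Psi^u_\ell(w^{(\ell-1)}).$$
Compute $\tilde G(S)$ in the same way from the second sequence, and set $W_k(S)=G_k(S)'\tilde G_k(S)$.

*Step 2. Search.* Given $\tau>0$, let $\operatorname{Top}(I;S)$ maximize $\sum_{k\in A}\{W_k(S)-\tau\}$ over $A\subset I$ with $|A|\le q$. It is found by sorting. A round consists of $K$ forward moves $S\leftarrow S\cup\operatorname{Top}(S^c;S)$ followed by one backward move $S\leftarrow\operatorname{Top}(S;S)$. Start from $S=\emptyset$ and run $\lceil4\log_2n\rceil$ rounds, always with the same batches. Call the result $\hat A$, and put $\hat\beta=G(\hat A)_{\hat A}$.

For large $n$, at least $n/4$ pairs remain unused. Let $\hat{\mathcal G}$ join $i\neq j$ when the average of $Z_iZ_j'$ over these pairs has spectral norm above $C_{\mathcal G}\sqrt{m\log p/n}$. The whole procedure takes polynomial time.

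## 3 Properties of the selector and the minimax threshold

Fix $s>0$ and $\kappa\ge1$. Throughout, $p\ge n\ge 3$, $1\le q\le q^*$, $1\le\bar b\le n$ and $JL^2\ge1$. All of these quantities may vary with $n$. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and subexponential norms. Let $\mathcal P(b)$ be the class of laws (1.1) that satisfy the following conditions.

**(A1)** For every integer $m\ge1$, $\ \sum_j\inf_{f\in\mathcal S_m}\int_0^1(g_j-f)^2\le JL^2m^{-2s}$.

**(A2)** $|A_1|\le q$, $\|\beta\|_2\le\bar b$, and $\|\beta_k\|_2\ge b$ for $k\in A_1$.

**(A3)** For every $v$ with at most $q^*$ nonzero groups and all square integrable $f_j$,
$$\|v'(X-EX)\|_{\psi_2}\le\kappa\|v\|_2,\qquad \kappa\operatorname{Var}\Big\{v'X+\sum_jf_j(T_j)\Big\}\ge\|v\|_2^2+\sum_j\operatorname{Var}f_j(T_j).$$

**(A4)** $E(\varepsilon\mid X,T)=0$ and $\|g(T)-Eg(T)+\varepsilon\|_{\psi_2}\le\kappa$.

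**(A5)** Each $T_j$ has a density between $1/\kappa$ and $\kappa$, each pair of distinct coordinates has a density at most $\kappa$, and the dependency graph $\mathcal G$ has degrees at most $\kappa$.

Condition (A1) follows from the Hölder condition
$$|g_j^{(l-1)}(t)-g_j^{(l-1)}(t')|\le L|t-t'|^{s-l+1},\qquad 1\le j\le J.\tag{H}$$
Condition (A3) is a population form of the sparse Riesz condition. Condition (A4) keeps the total variation due to the $J$ components on the scale of the noise.

For a given $m$, put
$$D=Jm,\qquad N=\frac{n^2}{n+D},\qquad \delta^2=JL^2m^{-2s},\qquad Q=q^*(d+\log p),\qquad \ell_0=\log\Big(e+\frac{\bar b^2N}{\log p}\Big).$$
Here $N$ acts as an effective sample size. Our sparsity requirement is that, for a small constant $c_0$,
$$Q\,\ell_0^4\le c_0N\qquad\text{and}\qquad Q\,m\log^4n\le c_0n.\tag{3.1}$$

### 3.1 Selection consistency

**Theorem 3.1.** *There are positive constants $\eta,K,C_{\mathcal G},C_0,c_0$, depending only on $(s,\kappa)$, with the following property. Suppose that $q^*\ge C_0q$, that (3.1) holds, that $\ell=\lceil C_0\ell_0\rceil$, and that*
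$$C_0(\chi/N+\delta^2)\le\tau\le b^2/C_0.\tag{3.2}$$
*Then, for every law in $\mathcal P(b)$, with probability at least $1-1/p$:*

(i) *$\hat A=A_1$;*

(ii) *$\|\hat\beta_A-\beta_A\|_2^2\le C_0\{|A|(d+\log p)/N+\delta^2\}$ for all $A\subset A_1$.*

*If $J\ge n$, the same holds when the procedure uses $\hat{\mathcal G}$ in place of $\mathcal G$.*

Thus the restriction $Jm\le n$ disappears. Using more than $n$ basis functions only replaces $n$ by $N$.

### 3.2 Optimality

Let $\mathcal R(b)=\inf_{\tilde A}\sup_{P\in\mathcal P(b)}P(\tilde A\ne A_1)$, where the infimum is over all selectors. In this subsection $\kappa$ exceeds a numerical constant and $n$ is large.

**Theorem 3.2.** *There is $c_1=c_1(s)>0$ such that, if $m$ satisfies (3.1) and*
$$b^2\le c_1\max\{\chi/n,\ \min(\chi/N,\delta^2)\},$$
*then $\mathcal R(b)\ge1/2$. If $D\ge n^{1+\varsigma}$ for a fixed $\varsigma>0$, this remains true when (A1) is strengthened to (H), with $c_1=c_1(s,\varsigma)$.*

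The proof uses uniform $T$ and Gaussian errors, so knowing these distributions would not help.

**Corollary 3.1.** *Let $m$ be the smallest positive integer with $\delta^2\le\chi/N$. Suppose that it satisfies (3.1) and that $q^*\ge C_0q$. Then, with $b_*$ as in (1.2) and constants $c,C$ depending only on $(s,\kappa)$,*
$$\mathcal R(b)\le1/p\quad\text{if } b\ge Cb_*,\qquad\qquad \mathcal R(b)\ge1/2\quad\text{if } b\le cb_* .$$

**Corollary 3.2.** *Let $s>1/2$ and $L=1$, and let $q$, $q^*\ge C_0q$, $d$ and $\bar b$ be fixed. Suppose that $\log p\le n^\varsigma$ for some $\varsigma<1-1/(2s)$. A sequence $b_n\to0$ with $\mathcal R(b_n)\to0$ exists if and only if*
$$J=o\{(n^2/\log p)^{2s/(2s+1)}\}.$$

**Remark 3.1.** Take $s=2$ and $p$ polynomial in $n$ in this setting, and ignore logarithms. The parametric order $b_*\asymp n^{-1/2}$ holds up to $J=n^{3/5}$ and no further. The guarantee for spline projection ends at $J=n^{4/5}$, where $b_*$ is still $n^{-2/5}$. At $J=n$ we have $b_*\asymp n^{-3/10}$, and $b_*$ tends to zero up to $J=n^{8/5}$.

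**Remark 3.2.** If $J\ge n$, $d\le\log p$ and $q^*\asymp q$, then $N\le n/m$ and $Q\asymp q\chi$. Condition (3.1) in Corollary 3.1 then follows from $qb_*^2\log^4n\le c$. Up to the logarithm, this asks only that $q$ groups at the threshold give a linear part of bounded variance.

## 4 Concluding remarks

Theorems 3.1 and 3.2 give conditions for selection and estimation of the linear part when $p\gg n$ and $J\gg n$, and identify the required signal strength up to constants. The procedure that achieves this is not the adaptive group Lasso, and its tuning depends on $s$, $\kappa$, $L$ and upper bounds for $|A_1|$ and $\|\beta\|_2$.

Our conditions do not contain those of Wei (2012) for every design. We assume sub-Gaussian covariates and, when $J$ grows, the bound on $g$ in (A4) and the bounded degree in (A5). Some restriction on the dependence is to be expected. In dense linear models with polynomially more covariates than observations, Verzelen and Gassiat (2018) show that an arbitrary unknown covariance prevents consistent estimation of the explained variance. We do not determine the threshold when (3.1) fails.

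## 5 Proofs

The constants $c,C$ depend only on $(s,\kappa)$ and may change from line to line. They do not depend on $C_0$ or $c_0$. We choose $C_0$ large and then $c_0$ small. Condition (3.1) then implies that $n$ is large, $m\le n$ and $D\le n^2$. Also $\ell\le5C_0\log n$. For matrices, $\|\cdot\|$ is the spectral norm.

Besides the classical inequalities, we use three facts.

- **(F1)** Let $U_i$ be i.i.d. centered $k\times k$ matrices with $\|U_i\|,\|EU_iU_i'\|,\|EU_i'U_i\|\le\mu$. For $1\le x\le n'/\mu$, the average of $n'$ of them has norm at most $C\sqrt{\mu x/n'}$ with probability at least $1-2ke^{-x}$ (Tropp (2015), Theorem 6.1.1).
- **(F2)** Independent positive semidefinite $k\times k$ matrices with $\|U_i\|\le\mu$ satisfy $E\|\sum U_i\|\le2\|\sum EU_i\|+\mu\log k$ (Tropp (2015), Theorem 5.1.1).
- **(F3)** A matrix with $d$ independent $\mathcal N(0,\Lambda)$ columns has expected norm at most $\sqrt{\operatorname{tr}\Lambda}+\sqrt{d\|\Lambda\|}$ (Halko, Martinsson and Tropp (2011), Proposition 10.1).

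At most $l$ coordinates of $B(t)$ are nonzero, and each is bounded by $C\sqrt m$. Since $\mathcal S_m$ contains the constants, each $Z_j$ lies in $V=\{\theta_j:\int\theta_j'B=0\}$.

Call $S$ *admissible* if $|S|\le q^*-q$. For such $S$, let $\mathcal W_S=\{(u,\theta):u=u_S,\ \theta\in V^J\}$, with orthogonal projection $P_S$. Step 1 then reads
$$w^{(t)}=w^{(t-1)}+\eta P_S\bar\Psi_t(w^{(t-1)}).$$
If $M$ is the covariance matrix of $(\dot X,Z)$, then $E\Psi(w)=E[(\dot X,Z)\dot Y]-Mw$.

By (A5),
$$\operatorname{Var}\sum_jf_j(T_j)\le(\kappa+1)\sum_j\operatorname{Var}f_j(T_j),\tag{5.1}$$
and $\operatorname{Var}\{\theta_j'B(T_j)\}\asymp\|\theta_j\|_2^2$ on $V$. With (A3), it follows that the eigenvalues of $P_SM$ on $\mathcal W_S$ lie in an interval $[c,C]$. Fix $\eta\le\min(1/C,1/\kappa)$, and let $H=I-\eta P_SM$. This is a symmetric operator on $\mathcal W_S$ of norm at most $1-c\eta$. Finally, define
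$$|\theta|_*=\|\theta\|_2+m^{1/4}\|\theta\|_4,\qquad |(u,\theta)|_*=\|u\|_2+|\theta|_*,\qquad R(S)=\|\beta_{S^c}\|_2^2 .$$

**Lemma 1.** (i) *For every random variable $\xi$, $|E(Z\xi)|_*\le C\|\xi\|_{L_4}$.*

(ii) *There is $\rho=\rho(s,\kappa)\in(0,1)$ such that $|H^tw|_*\le C\rho^{2t}|w|_*$ for all $w\in\mathcal W_S$ and $t\geq0$.*

**Proof.** (i) By (5.1), the map $\xi\mapsto E(Z\xi)$ has norm at most $C$ from $L_2$ to $\ell_2$. Each coordinate of $Z$ has $L_1$ norm at most $Cm^{-1/2}$, so the map has norm at most $Cm^{-1/2}$ from $L_\infty$ to $\ell_\infty$. By the Riesz–Thorin theorem, its norm from $L_4$ to $\ell_4$ is at most $Cm^{-1/4}$.

(ii) The $\theta$ part of $P_SMw$ is $\Lambda\theta+r(w)$, where $\Lambda=\operatorname{diag}_j\{EB(T_j)B(T_j)'\}$ and
$$r_j(w)=E(Z_j\dot X'u)+\sum_{i\sim j,\,i\ne j}E\{B(T_j)B(T_i)'\}\theta_i-\sum_{i\sim j}EB(T_j)\,EB(T_i)'\theta_i .$$
By the density bounds, each coordinate of the two sums is at most $Cm^{-1/2}\sum_{i\sim j}\|\theta_i\|_2$ in absolute value. Together with (i), this gives $m^{1/4}\|r(w)\|_4\le C\|w\|_2$.

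The matrix $\Lambda$ is block diagonal, with one $l\times l$ block for each bin, and has eigenvalues in $[1/\kappa,\kappa]$. Let $h_t$ be $m^{1/4}$ times the $\ell_4$ norm of the binwise Euclidean norms of the $\theta$ part of $H^tw$. This is equivalent to $m^{1/4}$ times the ordinary $\ell_4$ norm, and
$$h_{t+1}\le(1-\eta/\kappa)h_t+C(1-c\eta)^t\|w\|_2 .$$
Iterating this inequality proves (ii). □

**Lemma 2.** *Let $S$ be admissible, fix $w=(u,\theta)\in\mathcal W_S$, and put $\alpha=1+\|u-\beta\|_2$. Let $\zeta$ be the average of $\Psi(w)-E\Psi(w)$ over $n'$ pairs. Suppose that $x\ge1$ and $mx\log^2(em)\le cn'$.*

(i) *If $\omega=(v,\vartheta)$ is fixed and $v$ has at most $q^*$ nonzero groups, then with probability at least $1-2e^{-x}$,*
$$|\omega'\zeta|\le C|\omega|_*(\alpha+|\theta|_*)\sqrt{x/n'} .$$

(ii) *With probability at least $1-CDe^{-x}$,*
$$|\zeta^\theta|_*\le C\alpha\sqrt{1+D/n'}+C(mx/n')^{1/4}|\theta|_* .$$

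**Proof.** We first record a form of Bernstein's inequality. Let $\xi$ be centered, with $\|\xi\|_{L_2}\le\sigma$ and $\|\xi\|_{\psi_1}\le\sigma\sqrt m$. Splitting the expectation at $|\xi|=C\sigma\sqrt m\log(em)$ gives
$$E|\xi|^k\le Ck!\,\sigma^2\{C\sigma\sqrt m\log(em)\}^{k-2},\qquad k\ge2.$$
Hence the average $\bar\xi$ of $n'$ copies satisfies
$$P(|\bar\xi|>C\sigma\sqrt{x/n'})\le2e^{-x}.\tag{5.2}$$

(i) Put $r=\dot Y-\dot X'u$. By (A3) and (A4), $\|r\|_{\psi_2}\le C\alpha$.

Color $\mathcal G$ with at most $C$ colors so that distinct vertices of the same color are at distance at least 4. As $j$ runs through one color class, the blocks $(Z_i)_{i\sim j}$ are independent. The variable $Z_j'\theta_j$ is centered, and
$$|Z_j'\theta_j|\le C\sqrt m\|\theta_j\|_\infty,\qquad E(Z_j'\theta_j)^2\le C\|\theta_j\|_2^2,\qquad E(Z_j'\theta_j)^4\le Cm\|\theta_j\|_4^4 .$$
Expanding the fourth moment and using Hoeffding's inequality within each color class, we get, for every $\theta$,
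$$\|Z'\theta\|_{L_4}\le C|\theta|_*,\qquad \|Z'\theta\|_{\psi_2}\le C\sqrt m\|\theta\|_2.\tag{5.3}$$

Now write
$$\omega'\Psi(w)=(\dot X'v)(r-Z'\theta)+(Z'\vartheta)r-\sum_j\xi_j,\qquad \xi_j=Z_j'\vartheta_j\sum_{i\sim j}Z_i'\theta_i .$$
By the Cauchy–Schwarz inequality and the bounds above,
$$\sum_jE\xi_j^2\le Cm\|\vartheta\|_4^2\|\theta\|_4^2\le C|\vartheta|_*^2|\theta|_*^2,\qquad |\xi_j|\le C\sqrt m\,|\vartheta|_*|\theta|_* .$$
Apply Bernstein's inequality to $\sum\xi_j$ within each color class, and apply (5.3) to the two products. This shows that $\omega'\{\Psi(w)-E\Psi(w)\}$ satisfies the hypotheses of (5.2) with $\sigma=C|\omega|_*(\alpha+|\theta|_*)$.

(ii) Write $\zeta^\theta=\zeta^0-\Delta\theta$. Here $\zeta^0$ is the centered average of $Zr$. The $(j,i)$ block of $\Delta$ is the centered average of $Z_jZ_i'$ if $i\sim j$, and is zero otherwise. Each bound below fails with probability at most $CDe^{-x}$.

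By (F1) with $\mu=Cm$ and the degree bound, $\|\Delta\|\le C\sqrt{mx/n'}$. By Chernoff's inequality, every bin of every coordinate contains at most $Cn'/m$ observations. Hence the absolute row sums of $\Delta$ are at most $C$. The Riesz–Thorin theorem gives $|\Delta\theta|_*\le C(mx/n')^{1/4}|\theta|_*$.

A coordinate of $Z$ is bounded by $C\sqrt m$ and vanishes outside an event of probability $C/m$. So a coordinate of $Zr$ has second moment at most $C\alpha^2\log(em)$ and $\psi_1$ norm at most $C\alpha\sqrt m$. By (5.2), $\sqrt m\|\zeta^0\|_\infty\le C\alpha$.

For the $\ell_2$ norm, let $y_1,\dots,y_{n'}$ be the centered copies of $Zr$, with partial sums $\Sigma_k$. Then
$$\|\Sigma_k\|_2^2=\sum_{i\le k}\|y_i\|_2^2+2\sum_{i\le k}\Sigma_{i-1}'y_i .$$
Since $\|Z\|_2^2\le CD$, the first sum is at most $Cn'D\alpha^2$ with probability at least $1-e^{-n'}$. Stop the second sum when $\|\Sigma_k\|_2$ first exceeds a fixed level $\lambda$. By (5.3), this gives a martingale whose increments have conditional $\psi_1$ norm at most $C\lambda\alpha\sqrt m$. With probability at least $1-e^{-x}$, its final value is at most $C\lambda\alpha\sqrt{mn'x}\le C\lambda\alpha n'$.

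On these events, stopping implies $\lambda^2\le Cn'D\alpha^2+C\lambda\alpha n'$. This is false when $\lambda$ is a large multiple of $\alpha(\sqrt{n'D}+n')$. Therefore $\|\zeta^0\|_2\le C\alpha\sqrt{1+D/n'}$. To finish, use $m^{1/4}\|\zeta^0\|_4\le(\sqrt m\|\zeta^0\|_\infty\|\zeta^0\|_2)^{1/2}$. □

For admissible $S$, let $w^*=(u^*,\theta^*)$ minimize $E(\dot Y-\dot X'u-Z'\theta)^2$ over $\mathcal W_S$. Put
$$\bar\gamma(S)=u^*+\eta E\Psi^u(w^*).$$
The next lemma shows that $G(S)$ is close to $\bar\gamma(S)$, although $\theta^{(t)}$ need not be close to $\theta^*$.

**Lemma 3.** *Assume the conditions of Theorem 3.1. Let $S$ be admissible and $a=1+R(S)^{1/2}$. If $v$ is a unit vector with at most $q$ nonzero groups and $\log p\le x\le30Q$, then*
$$P\big(|v'\{G(S)-\bar\gamma(S)\}|>Ca\sqrt{x/N}\big)\le pe^{-x}.$$

**Proof.** The normal equations give
$$w^*=(\beta_S,0)+\eta\sum_{t\ge0}H^tP_SE[(\dot X,Z)(\dot Y-\dot X'\beta_S)].\tag{5.4}$$
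So $|w^*-(\beta_S,0)|_*\le Ca$ by Lemma 1. Let $\zeta_t$ be $\bar\Psi_t(w^{(t-1)})$ minus its conditional mean given the earlier batches. Then
$$w^{(t)}-w^*=-H^tw^*+\eta\sum_{i=1}^tH^{t-i}P_S\zeta_i.\tag{5.5}$$

Put $\nu=\sqrt{n/N}$, $\alpha_t=1+\|u^{(t)}-\beta\|_2$ and $a_t=a+\bar b\rho^t$. For $i\le t\le\ell$ we have $a_{i-1}\le\rho^{-(t-i+1)}a_t$ and $\pi_{i-1}\le(t-i+2)\pi_t$. Hence
$$\sum_{i=1}^t\rho^{2(t-i)}a_{i-1}\pi_{i-1}^j\le Ca_t\pi_t^j,\qquad j=1,2.\tag{5.6}$$

By (3.1), Lemma 2 applies conditionally to each batch at level $40Q$. We use part (ii). We also use part (i) for $\omega=H^j(v_0,0)$, where $0\le j\le\ell$ and $v_0$ runs through a $1/2$-net of the unit vectors supported on $S$. Outside an event of probability $C\ell^2(D+5^{q^*d})e^{-40Q}\le e^{-30Q}$, we obtain, for all $i,j\le\ell$,
$$\|(H^jP_S\zeta_i)^u\|_2\le C\rho^{2j}(\alpha_{i-1}+|\theta^{(i-1)}|_*)\pi_i\sqrt{Q/n},$$
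$$|P_S\zeta_i|_*\le C\alpha_{i-1}\pi_i\nu+\epsilon_0|\theta^{(i-1)}|_* .$$
Here $\epsilon_0\to0$ as $c_0\to0$.

On this event we claim that, for $0\le t<\ell$,
$$\alpha_t\le C_1a_t,\qquad |\theta^{(t)}|_*\le C_2a_t\pi_t\nu.\tag{5.7}$$
This holds at $t=0$ if $C_1\ge1$. Suppose it holds before time $t$. Then (5.5), (5.6), Lemma 1 and the two preceding bounds give
$$\alpha_t\le C_3a_t\{1+(C_1+C_2)\ell^2\sqrt{Q/N}\},\qquad |\theta^{(t)}|_*\le C_3(1+C_1+\epsilon_0C_2)a_t\pi_t\nu,$$
where $C_3\ge1$ does not depend on $C_1$ or $C_2$. Take $C_1=2C_3$ and $C_2=2C_3(1+C_1)$. For small $c_0$, (3.1) closes the induction.

Finally, let $\omega=P_S(I-\eta M)(v,0)$. By Lemma 1(i) and (A3), $|\omega|_*\le C$. By (5.5),
$$v'\{G(S)-\bar\gamma(S)\}=-\omega'H^{\ell-1}w^*+\eta\sum_{i<\ell}(H^{\ell-1-i}\omega)'\zeta_i+\eta(v,0)'\zeta_\ell .$$
For large $C_0$ we have $\bar b\rho^\ell\le\sqrt{\log p/N}\le1$. So the first term is at most $Ca\sqrt{x/N}$ in absolute value, and $a_\ell\le2a$. Apply Lemma 2(i) at level $x$ to each of the other $\ell$ terms. By (5.7) and (5.6), their absolute values sum to at most
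$$C\sum_{i\le\ell}\rho^{2(\ell-i)}a_{i-1}\pi_{i-1}^2\sqrt{x/N}\le Ca\sqrt{x/N}.$$
The total failure probability is at most $(2\ell+1)e^{-x}\le pe^{-x}$. □

Let $\Gamma$ be the covariance matrix of the residual of $\dot X$ after $L_2$ projection on $Z$. By (A3), $v'\Gamma v\asymp\|v\|_2^2$ when $v$ has at most $q^*$ nonzero groups. Let $u(S)$ minimize $(u-\beta)'\Gamma(u-\beta)$ over $u=u_S$, and let $F(S)$ be the minimum. Put
$$\gamma(S)=u(S)+\eta\Gamma\{\beta-u(S)\}.$$

**Lemma 4.** *Under the conditions of Theorem 3.1, the following holds with probability at least $1-16p^{-8}$. For all admissible $S$ and all $A$ with $1\le|A|\le q$,*
$$\tfrac14\|\gamma_A(S)\|_2^2-\mathcal E\le\sum_{k\in A}W_k(S)\le3\|\gamma_A(S)\|_2^2+\mathcal E,\tag{5.8}$$
$$\|G_A(S)-\gamma_A(S)\|_2^2\le C\{1+R(S)\}h(d+\log p)/N+C\delta^2,\tag{5.9}$$
*where $h=|A|+|S\triangle A_1|$ and $\mathcal E=C\{1+R(S)\}h\chi/N+C\delta^2$.*

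**Proof.** By (A1) and (5.1), we can write $\dot Y=\dot X'\beta+Z'\bar\theta+\dot\varepsilon+\xi$ with $\|\xi\|_{L_2}\le C\delta$. The vector $\bar\gamma(S)$ is linear in the response. The first two terms contribute $\gamma(S)$, and $\dot\varepsilon$ contributes zero. Bounding the contribution of $\xi$ by (A3) gives
$$\|\bar\gamma_A(S)-\gamma_A(S)\|_2\le C\delta.\tag{5.10}$$

Fix $(S,A)$ and put $x=10h\log p\le20Q$. Let $y=G_A(S)-\bar\gamma_A(S)$, and define $\tilde y$ in the same way from $\tilde G$. We apply Lemma 3 in three ways:

- to $y$ and $\tilde y$ in the direction of $\bar\gamma_A$;
- to $y$ on a $1/2$-net, at level $x+2|A|d$;
- to $\tilde y$ in the direction of $y$, conditionally on $y$.

With probability at least $1-4pe^{-x}$, this gives
$$|\bar\gamma_A'(y+\tilde y)|\le\tfrac12\|\bar\gamma_A\|_2^2+\frac{Ca^2x}N,\qquad \|y\|_2^2\le\frac{Ca^2(x+|A|d)}N,$$
$$|y'\tilde y|\le\frac{Ca^2\sqrt{x(x+|A|d)}}{N}\le\frac{Ca^2h\chi}N .$$
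Since $\sum_{k\in A}W_k(S)=(\bar\gamma_A+y)'(\bar\gamma_A+\tilde y)$, these bounds and (5.10) imply (5.8) and (5.9). At most $(2p)^h$ pairs $(S,A)$ have a given value of $h$, and $\sum_{h\ge1}4p(2p)^hp^{-10h}\le16p^{-8}$. □

The last lemma is a standard second moment bound.

**Lemma 5.** *Let $\tilde X_1,\dots,\tilde X_p$ be fixed $n\times d$ matrices, and let $(k,v)$ be uniform on $\{1,\dots,p\}\times\{\pm d^{-1/2}\}^d$. Suppose we observe one draw from $\mathcal N(b\tilde X_kv,I)$. Then every estimator $\hat k$ satisfies*
$$P(\hat k=k,\ b^2\|\tilde X_k\|^2\le\chi/4)\le p^{-1/4}.$$

**Proof.** Let $P_0=\mathcal N(0,I)$, and let $\mathcal L_k$ be the likelihood ratio given $k$, averaged over $v$. Put $t=b^2\|\tilde X_k\|^2$. For an independent copy $\tilde v$ of $v$,
$$E_0\mathcal L_k^2=E\exp(b^2v'\tilde X_k'\tilde X_k\tilde v)\le\exp\min\{t,\ t^2/(2d)\},$$
where the second bound is Hoeffding's lemma applied to $\tilde v$.

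If $t\le\chi/4$, the exponent is at most $\frac12\log p$. To see this, use the first bound when $d\le\log p$ and the second otherwise. By the Cauchy–Schwarz inequality, the probability in question is at most $p^{-1}\sum_kp^{1/4}P_0(\hat k=k)^{1/2}\le p^{-1/4}$. □

**Proof of Theorem 3.1.** We work on the event of Lemma 4. Take $C_0\ge K+2$, so that every set visited is admissible. We show that each round halves
$$\Phi(S)=R(S)+\tau|S\setminus A_1| .$$

Let $\epsilon\le1/32$ be a constant to be chosen. We have $\tau|S\triangle A_1|\le\Phi(S)$ and $h\chi\le4Q$. So for $C_0$ large and $c_0$ small, (3.1) and (3.2) give $\tau\le\epsilon b^2$ and allow us to take
$$\mathcal E=\epsilon\{\tau|A|+\Phi(S)\}$$
in (5.8). In this form, (5.8) also holds for $A=\emptyset$.

Clearly $F(S)\asymp R(S)$ and $\|\beta-u(S)\|_2^2\le CR(S)$. The vector $\Gamma\{\beta-u(S)\}$ vanishes on $S$. For $|A|\le q$ we obtain three facts.

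(a) $\|\gamma_A(S)-\beta_A\|_2^2\le CR(S)$, by the Cauchy–Schwarz inequality.

(b) $\|\gamma_{A_1\setminus S}(S)\|_2^2\ge cR(S)$, because $\eta F(S)=\beta_{A_1\setminus S}'\gamma(S)$.

(c) If $A\cap S=\emptyset$, then $F(S\cup A)\le F(S)-c\|\gamma_A(S)\|_2^2$. This follows by adding a small multiple of $\gamma_A(S)$ to $u(S)$.

*Forward moves.* Let $A=\operatorname{Top}(S^c;S)$. Compare $A$ with the competitors $\emptyset$ and $A_1\setminus S$. By (5.8), (b) and $\tau|A_1\setminus S|\le\epsilon R(S)$,
$$3\|\gamma_A(S)\|_2^2-\tau|A|/2+\epsilon\Phi(S)\ge\max\{0,\ cR(S)-3\epsilon\Phi(S)\}.$$
With (a), this gives $\tau|A|\le C\Phi(S)$. Hence $\Phi(S\cup A)\le C_4\Phi(S)$ for a constant $C_4\ge1$. With (c), it gives
$$F(S\cup A)\le(1-c)F(S)+C\epsilon\Phi(S).$$
So $K$ forward moves from $S_0$ lead to a set $S$ with
$$\Phi(S)\le C_4^K\Phi(S_0),\qquad R(S)\le C\{(1-c)^K+\epsilon KC_4^K\}\Phi(S_0).\tag{5.11}$$

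*Backward move.* Let $S'=\operatorname{Top}(S;S)$, $A=S'\setminus A_1$ and $A'=(S\cap A_1)\setminus S'$. Comparing $S'$ with $S\cap A_1$ gives $\sum_A(W_k-\tau)\ge\sum_{A'}(W_k-\tau)$. By (5.8), (a) and $2\tau|A'|\le\|\beta_{A'}\|_2^2/16$,
$$CR(S)-\tau|A|/2+\epsilon\Phi(S)\ge\|\beta_{A'}\|_2^2/16-CR(S)-\epsilon\Phi(S).$$
Therefore
$$\Phi(S')=R(S)+\|\beta_{A'}\|_2^2+\tau|A|\le CR(S)+C\epsilon\Phi(S).$$
By (5.11), choosing $K$ large and then $\epsilon$ small gives $\Phi(S')\le\Phi(S_0)/2$.

Since $\Phi(\emptyset)\le n^2$ and $\tau\ge1/n$, we end with $\Phi(\hat A)<\tau$. This forces $\hat A=A_1$. Part (ii) is (5.9) with $S=A_1$, for which $\gamma(S)=\beta$.

*Estimated graph.* Let $J\ge n$. Apply (F1) with $x=10\log p$ to every pair $(i,j)$, and take $C_{\mathcal G}$ large. With probability at least $1-Cp^{-6}$, we have $\hat{\mathcal G}\subset\mathcal G$, and every omitted edge satisfies $\|EZ_iZ_j'\|\le C\sqrt{m\log p/n}$. Condition on such a $\hat{\mathcal G}$, which is independent of the batches.

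In $E\Psi$, the matrix $M$ is replaced by a symmetric matrix $\tilde M$ in which the omitted blocks are zero. By the degree bound and $J\ge n$,
$$\|\tilde M-M\|\le C\sqrt{m\log p/n}\le C\sqrt{\log p/N}.$$
This is small, so the eigenvalue bounds persist. The proofs of Lemmas 1–3 apply with $\tilde M$, the adjacency of $\hat{\mathcal G}$ and the coloring of $\mathcal G$, provided that $w^*$ is defined by (5.4).

The change in $w^*$ has Euclidean norm at most $Ca\|\tilde M-M\|$. Hence $v'\bar\gamma(S)$ changes by at most $Ca\sqrt{\log p/N}$. Lemma 3 therefore holds as stated, and the rest of the proof is unchanged. □

**Proof of Theorem 3.2.** Let $T$ be uniform on $[0,1]^J$, $U\sim\mathcal N(0,I_{pd})$ and $\varepsilon\sim\mathcal N(0,1)$, all independent. Draw $(k,v)$ as in Lemma 5, put $\beta_k=bv$, and set the other groups to zero. By (3.1), $b\le1$. Bold letters denote sample arrays.

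First take $X=U$ and $g=0$. By (F3), $\|\mathbf X_k\|^2\le Cn$ with probability at least $0.9$. Lemma 5 then proves the theorem for $b^2\le c\chi/n$. If $D<n$, then $\chi/N\le2\chi/n$ and we are done. So assume that $D\ge n$ and $b^2\le c_1\min(\chi/N,\delta^2)$. Then (3.1) gives $Q\le n/m\le J$.

*The prior.* Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. Let $\varphi(T)\in\mathbb R^D$ have coordinates $J^{-1/2}\phi(mT_j-h+1)$, for $j\le J$ and $h\le m$. Then $E\varphi=0$ and $E\varphi\varphi'=I/D$. Draw a $D\times pd$ matrix $\Theta$ with independent standard normal entries, and set
$$X=\Theta'\varphi(T)+U,\qquad g(T)=-2b\,\varphi(T)'\vartheta,\qquad \vartheta=\Theta\beta/b\sim\mathcal N(0,I_D).$$
The factor $-2$ cancels, on average, the covariance between $X_k$ and $Y$.

*Membership in $\mathcal P(b)$.* For $y\in\mathbb R^D$, let $[y_j]$ be the $\psi_2$ norm of $y_{jh}$ when $h$ is uniform on $\{1,\dots,m\}$. Define a norm by $[y]^2=J^{-1}\sum_j[y_j]^2$. By independence of the $T_j$,
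$$\|\varphi(T)'y\|_{\psi_2}\le C[y].$$
Also $[y]\le C\min(\|y\|_\infty,J^{-1/2}\|y\|_2)$. By convexity, $[y_j]^2\le4m^{-1}\sum_h\exp(y_{jh}^2/4)$, so $E[y]\le C$ for standard normal $y$.

Gaussian concentration and a net of size at most $e^{2Q}$ now show the following. With probability at least $1-e^{-Q}$, every $u$ with at most $q^*$ nonzero groups satisfies
$$[\Theta u]\le C(1+\sqrt{Q/J})\|u\|_2\le C\|u\|_2.\tag{5.12}$$
This gives (A4) and the first part of (A3). For the second part, let $f=\sum_jf_j(T_j)$. Then
$$\operatorname{Var}(u'X+f)=\|u\|_2^2+\operatorname{Var}(\varphi'\Theta u+f),\qquad \sum_j\operatorname{Var}f_j(T_j)\le2\operatorname{Var}(\varphi'\Theta u+f)+C\|u\|_2^2 .$$

Moreover, (5.12) implies $\sum_j\int g_j^2\le Cb^2$, and hence $\sum_j\int(g_j^{(l)})^2\le Cb^2m^{2l}$. Approximate each $g_j$ in $\mathcal S_{m'}$ by zero if $m'\le m$, and by binwise Taylor polynomials otherwise. The total squared error is at most
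$$Cb^2\min\{1,(m/m')^{2l}\}\le Cb^2(m/m')^{2s}\le JL^2m'^{-2s}$$
for small $c_1$. So (A1) holds. The law belongs to $\mathcal P(b)$ with prior probability at least $0.9$.

*Reduction to a linear model.* Let $\mathbf F$ be the $n\times D$ matrix of sample values of $\varphi$, and let $\mathbf K=\mathbf F\mathbf F'$. Integrate out $\Theta$. Given $\mathbf T$, the columns of $\mathbf X$ are independent $\mathcal N(0,I+\mathbf K)$ vectors, whatever $(k,v)$ is. By Gaussian conditioning,
$$\mathbf Y\mid\mathbf X,\mathbf T,\beta\ \sim\ \mathcal N\big((I-\mathbf K)(I+\mathbf K)^{-1}\mathbf X\beta,\ \Omega\big),\qquad \Omega=I+4b^2\mathbf K(I+\mathbf K)^{-1}.$$
Conditionally on $(\mathbf X,\mathbf T)$, this is the experiment of Lemma 5 with
$$\tilde X_k=\Omega^{-1/2}(I-\mathbf K)(I+\mathbf K)^{-1}\mathbf X_k.$$
Given $\mathbf T$, the columns of $\tilde X_k$ are independent $\mathcal N(0,\Lambda)$ vectors, with $\Lambda\preceq(I-\mathbf K)^2(I+\mathbf K)^{-1}$. Thus $\|\Lambda\|\le1+\|\mathbf K\|$, and
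$$E\operatorname{tr}\Lambda\le E\operatorname{tr}(I-\mathbf K)^2=\frac{n(n-1)}D+n\operatorname{Var}\|\varphi\|_2^2\le\frac{n^2}D+\frac{Cn}J\le CN .$$

By Chernoff's inequality and (3.1), with probability tending to one no bin contains more than $2n/m$ observations. On this event, every column of $\mathbf F$ has squared norm at most $Cn/D$.

Write $\mathbf K=\sum_j\mathbf K_j$, with one independent term for each coordinate of $T$. Replace $\mathbf K_j$ by zero if a bin of coordinate $j$ contains more than $2n/m$ observations. The columns belonging to one coordinate have disjoint supports, so the resulting terms have norm at most $Cn/D$. Since $E\mathbf K=I$, (F2) gives
$$\|\mathbf K\|\le C(1+n\log n/D)$$
with probability at least $0.99$.

By (3.1), $d\le N$ and $d\log n\le n$, so on this event $d\|\Lambda\|\le CN$. By (F3) and Markov's inequality, $\|\tilde X_k\|^2\le CN$ with probability at least $0.9$. For small $c_1$, Lemma 5 shows that every selector succeeds under the prior with probability at most $0.1+p^{-1/4}$. A selector with error below $1/2$ throughout $\mathcal P(b)$ would succeed with probability at least $0.45$. This proves the first assertion.

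*Hölder components.* Fix an integer $r>1+1/\varsigma$. Write the $k$th block of $\Theta$ as $\Theta_k(I-vv')+\vartheta v'$. Replace the entries of $\vartheta$ by independent draws from the $r$-point Gauss–Hermite law. This law is bounded and has the same first $2r-1$ moments as $\mathcal N(0,1)$.

The Hölder constant of each $g_j$ is now at most $C_rbJ^{-1/2}m^s$, which is at most $L$ for small $c_1$. The even moments of the Gauss–Hermite law do not exceed the normal ones, so $E[\vartheta]^2\le4\sqrt2$ for every $r$. By Markov's inequality and the triangle inequality, (5.12) still holds with probability at least $0.9$, with a numerical constant. So does membership in the class.

It remains to compare the laws of the data under the two priors. Condition on $\mathbf T$, $k$, $v$, and all of $\Theta$ and $\mathbf U$ except $\vartheta$ and $\mathbf U_kv$. The data are then a function of
$$(\mathbf F\vartheta+\mathbf U_kv,\ -2b\mathbf F\vartheta+\boldsymbol\varepsilon).$$
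Given $\vartheta$, this vector is $\mathcal N(\sum_i\vartheta_i\mu_i,I)$, where $\|\mu_i\|_2^2\le Cn/D$ on the bin count event.

Exchange the entries of $\vartheta$ one at a time. By Taylor's formula for the normal density in $L_1$, each exchange changes the law by at most $C_r\|\mu_i\|_2^{2r}$ in total variation. The total change is at most
$$C_rD(n/D)^r\le C_rn^{1-\varsigma(r-1)}\to0.$$
The same contradiction follows. □

**Proof of Corollaries 3.1 and 3.2.** Let $m$ be as in Corollary 3.1. By (3.1), $\chi/N<1\le JL^2$, so $m\ge2$. Minimality of $m$ gives
$$4^{-s}\chi/(2N)\le\delta^2\le\chi/N.$$
As functions of a real variable $m>0$, $\chi/N$ increases and $\delta^2$ decreases. Their common order is therefore
$$\inf_{x>0}\big(\chi/n+\chi Jx/n^2+JL^2x^{-2s}\big)\asymp b_*^2 .$$
Corollary 3.1 follows from the two theorems.

For Corollary 3.2, put $J^*=(n^2/\log p)^{2s/(2s+1)}$. We have $Q\asymp\chi\asymp\log p$ and $m\le\lceil(n^2/\chi)^{1/(2s+1)}\rceil$. So the second inequality in (3.1) holds for large $n$. Also $\chi/N=O(\chi/n+J/J^*)$, so the first holds when $J/J^*$ is below a small constant. In that range $b_*^2\asymp\chi/n+J/J^*$, which proves sufficiency.

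If $J/J^*\not\to0$, pass to a subsequence on which $J\ge c'J^*$ for a small constant $c'>0$. Apply the lower bound to the first $\lfloor c'J^*\rfloor$ coordinates of $T$. Take the other coordinates to be uniform and independent of everything else, with $g_j=0$. Along this subsequence, $\mathcal R(b)\ge1/2$ for all $b$ below a positive constant. □
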